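# Sharp Learning Curves for Vector Gaussian Processes of Balanced Smoothness on Product Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector Gaussian processes are a standard tool for interpolating several outputs at once, and the smoothness of their kernel matters largely because it governs the interpolation error. For random sites, a heuristic fixed-point formula predicts this error from the spectrum of the kernel. For noiseless data, the formula can give the wrong constant, even on the circle.

This paper considers invariant matrix-valued kernels on compact homogeneous spaces, with noiseless observations at independent uniform sites. We assume a doubling condition on the spectrum, which excludes decay faster than every power. We prove that the formula then gives the right order, and that the error covariance at a point is asymptotically deterministic if and only if an explicit fourth moment tends to zero. In that case the formula is asymptotically exact.

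The criterion holds for Matérn-type spectra on product spaces when the smoothness per dimension is the same in each factor. For such kernels on the product of a sphere and a Euclidean space, with sites drawn from the product of the Haar and Gaussian measures, we obtain the error matrix with its sharp constant. Cross-covariances leave the rates unchanged. They lower the constant of an output exactly when it is correlated, at high frequencies, with an output of different smoothness.

## 1 Introduction

### 1.1 Context

The subject of this paper is the accuracy with which a vector Gaussian process can be reconstructed from exact observations at random sites. Let $Z$ have zero mean, $p$ outputs and covariance kernel $K$, and observe it at $n$ independent sites. The error of the cokriging predictor at a point $x$ has a $p\times p$ covariance matrix $v_n(x)$, which depends on the sites. Its mean $V_n$, as a function of $n$, is the *learning curve*.

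Porcu et al. (2024) quantified the smoothness of $K$ on $\Upsilon^{(d,k)}=\mathbb S^d\times\mathbb R^k$ through Sobolev spaces $W^{\zeta,m}_{d,k}$ of mixed type, built on the product of the Haar and Gaussian measures. Their first motivation was regression under random design (Rosa et al., 2023). They also asked how the separate entries of $K$ affect the field. We address both matters at the level of the prediction error.

For $p=1$ and a kernel with eigenvalues $\lambda_j$, Sollich (1999) proposed an approximation whose noiseless form is

$$V_n\approx n\kappa_n,\qquad\text{where}\qquad\sum_j\frac{\lambda_j}{\lambda_j+\kappa_n}=n.\tag{1}$$

Our aim is to decide when (1), and its matrix version, describe the error.

### 1.2 Why Learning Curves? Why Product Spaces?

Formula (1) underlies much of the current spectral theory of kernel regression. It has been developed for Gaussian processes (Sollich and Halees, 2002), mismatched priors (Sollich, 2002), several tasks (Ashton and Sollich, 2012), and deterministic targets and wide networks (Bordelon et al., 2020). These derivations are heuristic.

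Rigorous results cover other regimes. Le Gratiet and Garnier (2015) and Jin et al. (2022) treat noisy data. Xiao et al. (2022) let the dimension grow with $n$. Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) prove general formulas of this kind, assuming concentration of quadratic forms in the features. For noiseless data in fixed dimension, orders of convergence are well understood (Ritter, 2000; Krieg, 2019). To our knowledge, no explicit sharp constant was known for a Matérn-type field at random sites in dimension greater than one. For several outputs, Chen et al. (2026) study the gain from cokriging, mainly for separable kernels with outputs observed at different sites.

Product spaces turn out to be special. For a Matérn kernel on a sphere, one nearby site changes the error by a fixed proportion, so the error stays random. On a product with equal smoothness per dimension in each factor, the information about a point is spread over many sites. We show that this makes (1) exact. The tensor-product kernels of computer experiments (Sacks et al., 1989), with Matérn factors of common order, are of this type.

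### 1.3 Challenges and Contribution

The usual random matrix argument requires every bounded quadratic form in the features to concentrate (Bai and Zhou, 2008). That hypothesis is not available here: multiplication by a fixed smooth function nearly preserves the leading eigenspaces and gives a form that does not concentrate. We prove concentration only for the form that matters, the posterior covariance. Specifically,

**a)** Section 3.1 bounds the learning curve of every invariant kernel;

**b)** Section 3.2 bounds the fluctuations of $v_n(x)$ by a fourth moment of the kernel;

**c)** under a doubling condition, Section 3.3 characterizes when $v_n(x)$ is asymptotically deterministic, and proves (1) in that case;

**d)** Section 3.4 gives the sharp constant on $\Upsilon^{(d,k)}$ for balanced smoothness, and identifies the contribution of the cross-covariances.

### 1.4 Outline and Notation

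Section 2 sets up the problem, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in Appendix A.

The symbol $\preceq$ is the semidefinite order, $\|\cdot\|$ is the operator or Hilbert space norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\operatorname{tr}$ for the trace of a matrix and $\operatorname{Tr}$ for that of an operator. The relation $\asymp$ means comparability up to constants, and $\sim$ means that the ratio tends to one. Positive constants $c,C$ may change from line to line and never depend on $n$.

## 2 Vector Gaussian Processes at Random Sites

Let a compact group $G$ act continuously and transitively on a compact metric space $M$, with invariant probability measure $\mu$. The main example is $\mathbb S^d\times\mathbb T^k$, where $\mathbb T=\mathbb R/\mathbb Z$.

A *kernel* is a continuous positive semidefinite function $H:M\times M\to\mathbb R^{p\times p}$. It is *invariant* if it is unchanged when an element of $G$ acts on both arguments. We identify $H$ with its integral operator on $L^2(\mu;\mathbb R^p)$. Scalars, matrices and matrix functions act on this space by multiplication. For kernels, the operator order is the same as the order of all Gram matrices. Put

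$$\|H\|_q^q=\iint\|H(x,z)\|_F^q\,\mu(dx)\mu(dz),\qquad q=2,4.$$

Then $\|H\|_2^2\le\|H\|\operatorname{Tr}H$. For a self-adjoint trace-class operator $T$, define the symmetric matrix $\operatorname{D}(T)$ by $e^\top\operatorname{D}(T)e=\operatorname{Tr}(ee^\top T)$. The map $\operatorname D$ preserves order and is bounded by the trace norm. For an invariant kernel, $\operatorname{D}(H)=H(x,x)$.

The sites $X_1,X_2,\dots$ are independent with law $\mu$, and $\mathbb E$ averages over them. Observe a Gaussian field with kernel $H$ at $X_1,\dots,X_n$, with independent Gaussian errors of covariance $\Lambda\succeq0$. Let $S_n[H,\Lambda]$ be its conditional covariance kernel and $v_n[H,\Lambda](x)$ the diagonal value at $x$. Both increase with $H$ and $\Lambda$, and decrease when sites are added. The operator $H-S_n[H,\Lambda]$ is positive with rank at most $np$.

If $H$ is invariant, so is $\mathbb ES_n[H,\Lambda]$, and the law of $v_n[H,\Lambda](x)$ does not depend on $x$. We fix an invariant kernel $K$, omit the brackets $[K,0]$, and set $V_n=\mathbb Ev_n(x)$.

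For a positive, boundedly invertible operator $B$, the *parallel sum* (Anderson and Duffin, 1969) is $H:B=H-H(H+B)^{-1}H$. It is again a kernel, and

$$\langle f,(H:B)f\rangle=\min_h\{\langle f-h,H(f-h)\rangle+\langle h,Bh\rangle\},\tag{2}$$

with minimizer $h=(H+B)^{-1}Hf$. For positive definite matrices, $H:B=(H^{-1}+B^{-1})^{-1}$.

By (2), the parallel sum is associative, increasing in each argument, bounded by each argument, and compatible with congruences. In particular, $H:(\theta B)\preceq\theta(H:B)$ for $\theta\ge1$. Moreover, $H:B$ is the conditional covariance after observing the whole field in Gaussian noise with covariance operator $B$. Since the order of conditioning is irrelevant,

$$S_n[H,\Lambda]:B=S_n[H:B,\Lambda].\tag{3}$$

For a matrix $\kappa\succ0$, set $\Psi(\kappa)=\operatorname{D}(K:\kappa)$. The matrix version of (1) is

$$\Psi(\kappa_n)=n\kappa_n.\tag{4}$$

Our doubling condition is the following.

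**(D)** $K(x,x)\succ0$, and there is $\tau\in(0,1)$ such that $\Psi(\tau\kappa)\succeq2\tau\Psi(\kappa)$ for all $\kappa\succ0$.

Suppose that $K(x,z)=\sum_{j\ge1}B_je_j(x)e_j(z)$, with orthonormal functions $e_j$ and matrices $B_j\succ0$. Then $\Psi(\kappa)=\sum_jB_j:\kappa$, so (D) holds whenever

$$B_{2j-1}\succeq\tau B_j\quad\text{and}\quad B_{2j}\succeq\tau B_j\qquad(j\ge1).\tag{5}$$

For $p=1$ and decreasing eigenvalues, this says $\lambda_{2j}\ge\tau\lambda_j$. Under (D), Equation (4) has a unique positive definite solution (Lemma A.2).

## 3 Understanding Learning Curves of Matrix-Valued Kernels

The argument proceeds as follows.

> **The Route to the Learning Curve**
>
> 1. Bound the mean error, adding one site at a time.
> 2. Bound the fluctuations of the error by a fourth moment.
> 3. Derive the fixed-point equation.
> 4. Compute the fourth moment on a product space, and localize.

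### 3.1 A Bound on the Mean Error

**Proposition 3.1.** *Let $H$ be any kernel and $\Lambda\succeq0$. Let $U_0,\dots,U_{n-1}$ be continuous functions with values in the positive definite matrices, such that $U_i(x)\succeq\mathbb Ev_i[H,\Lambda](x)+\Lambda$ for all $x$. Then*

$$\mathbb ES_n[H,\Lambda]\preceq H:\Big(\sum_{i<n}U_i^{-1}\Big)^{-1}.$$

For an invariant kernel the $U_i$ can be constant, which gives a closed recursive bound. For $p=1$, this recursion is the unit-step discretization of the "upper continuous" approximation of Sollich (1999). The iteration of a one-step bound is in the spirit of Krieg (2019) and Chen et al. (2025).

### 3.2 Fluctuations of the Error

The next inequality is the main new tool. It requires neither noise nor (D).

**Proposition 3.2.** *For every invariant kernel $H$, every $\Lambda\succeq0$ and every unit vector $e\in\mathbb R^p$,*

$$\Big(\operatorname{Var}\big(e^\top v_n[H,\Lambda](x)e\big)\Big)^3\le p^4n^3\|H\|^2\|H\|_4^4.$$

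### 3.3 Exactness of the Fixed-Point Formula

Define

$$\rho_n=(n\kappa_n)^{-1/2}(K:\kappa_n)(n\kappa_n)^{-1/2},\qquad\mathcal E_n=n\|\rho_n\|_4^4.$$

Thus $\rho_n(x,x)=I$ and $n\|\rho_n\|_2^2\le p$. The kernel $\rho_n$ is the residual correlation predicted by (4), and $\mathcal E_n$ is small when no single site is likely to be strongly correlated with $x$.

**Theorem 3.3.** *Let $K$ be invariant and satisfy (D).*

*(i) There are $c,C>0$ such that $c\,n\kappa_n\preceq V_n\preceq C\,n\kappa_n$ for all $n\ge1$. The lower bound also holds for $\int v_n\,d\mu$ under every deterministic choice of $n$ sites.*

*(ii) The following are equivalent as $n\to\infty$:*

- *(a) $\mathcal E_n\to0$;*
- *(b) $V_n^{-1/2}v_n(x)V_n^{-1/2}\to I$ in probability;*
- *(c) $(n\kappa_n)^{-1/2}v_n(x)(n\kappa_n)^{-1/2}\to I$ in mean square.*

For $p=1$ and regularly decaying eigenvalues, part (i) is essentially contained in Krieg (2019). Part (ii) says that whenever the error is asymptotically deterministic, its value is the one predicted by (4).

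The theorem also proves the noiseless generalization formula of Sollich (2002) and Bordelon et al. (2020) for a class of deterministic targets. For continuous $f:M\to\mathbb R$, let $K_f(x,z)=\int_Gf(\gamma x)f(\gamma z)\,d\gamma$, with normalized Haar measure. Let $\hat f_n$ be the kernel interpolant, obtained by applying the kriging weights of $K$ to the values of $f$.

**Corollary 3.4.** *Let $p=1$. Assume (D), $\mathcal E_n\to0$, and $K_f\preceq CK$ for some $C$. Then*

$$\mathbb E\|f-\hat f_n\|^2=\frac{\kappa_n^2\|(K+\kappa_n)^{-1}f\|^2}{1-n^{-1}\operatorname{Tr}\big(K^2(K+\kappa_n)^{-2}\big)}+o(n\kappa_n).$$

On a torus, the hypothesis on $f$ says that its squared Fourier coefficients are bounded by a multiple of the eigenvalues of $K$. When the two are comparable, the main term has order $n\kappa_n$.

### 3.4 Quantifying the Error on Product Spaces

Consider a real kernel on $\Upsilon^{(d,k)}$ with the spectral representation of Porcu et al. (2024, Equation (8)) and a matrix spectral density $\Phi$:

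$$K\big((x,t),(x',t')\big)=\sum_{\ell\ge0}\dim(\mathcal H_\ell^d)\,\mathcal G_\ell(\langle x,x'\rangle)\int_{\mathbb R^k}e^{\mathrm i\langle\omega,t-t'\rangle}\Phi(\ell,\omega)\frac{d\omega}{(2\pi)^k}.\tag{6}$$

Here $\mathcal H^d_\ell$ is the space of spherical harmonics of degree $\ell$, and $\mathcal G_\ell$ is the associated Gegenbauer polynomial with $\mathcal G_\ell(1)=1$.

We allow $\mathbb R^k$ to be split into blocks, and we allow the sphere to be absent. Let $r$ be the total number of factors, so that $r=2$ for $\Upsilon^{(d,k)}$ itself. Give each factor a frequency label $y_i\ge1$:

- for the sphere, $y_i=\sum_{j\le\ell}\dim(\mathcal H_j^d)$;
- for a block of dimension $k_i$, $y_i$ is one plus the volume of the ball of radius $\|\omega_i\|/(2\pi)$ in $\mathbb R^{k_i}$.

Set $y=y_1\cdots y_r$. Fix a real matrix $\Gamma\succ0$ and $A=\operatorname{diag}(a_1,\dots,a_p)$ with all $a_i>1$, and put $B(y)=y^{-A/2}\Gamma y^{-A/2}$. We say that $K$ has *balanced smoothness* if the following holds.

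**(B)** The eigenvalues of $B(y)^{-1/2}\Phi(\ell,\omega)B(y)^{-1/2}$ stay in a compact subset of $(0,\infty)$, and tend to one as $\min_iy_i\to\infty$.

Different outputs may have different smoothness.

**Theorem 3.5.** *Let $r\ge2$ and assume (B). Draw the sites independently from the product of the uniform law on $\mathbb S^d$ and a density $g$ on $\mathbb R^k$, and observe $Z$ without noise. Fix a point $(x,t)$ such that $g$ is continuous and positive at $t$, and put*

$$n_t=ng(t),\qquad Y=\frac{(r-1)!\,n_t}{(\log n)^{r-1}}.$$

*Then $n_t^{-1}Y^{A/2}v_n(x,t)Y^{A/2}\to Q$ in mean square, where $Q$ is the unique positive definite solution of*

$$\int_0^\infty\big(s^{A/2}\Gamma^{-1}s^{A/2}+Q^{-1}\big)^{-1}ds=Q.\tag{7}$$

On $\Upsilon^{(d,k)}$ with the Gaussian density $g$, the theorem applies at every point. The mean squared error of output $i$ is asymptotic to

$$Q_{ii}\,\big(ng(t)\big)^{1-a_i}(\log n)^{a_i}.$$

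**Corollary 3.6.** *In the setting of Theorem 3.5,*

$$Q_{ii}\le\Gamma_{ii}\Big(\frac{\pi/a_i}{\sin(\pi/a_i)}\Big)^{a_i}.$$

*The right side is the constant obtained by predicting output $i$ from its own observations alone. Equality holds if and only if $\Gamma_{ij}=0$ for every $j$ with $a_j\ne a_i$.*

**Remark 3.1.** For $r=2$, the entry $\Phi_{ii}$ is comparable to $(1+\ell)^{-da_i}(1+\|\omega\|)^{-ka_i}$. After multiplication by the mixed Sobolev weight $(1+\ell)^\zeta(1+\|\omega\|)^m$, it is square integrable, counting multiplicities, exactly when $\zeta/d<a_i-1/2$ and $m/k<a_i-1/2$. Balance therefore means that the two critical orders of smoothness agree after division by the dimensions.

## 4 Examples

**A space-time model.** On $\mathbb S^2\times\mathbb R$, take $\Phi_{ij}=\Sigma_{ij}\varphi_i\varphi_j$, where $\Sigma\succ0$ and

$$\varphi_i=\big(\alpha_i^2+\ell(\ell+1)\big)^{-a_i/2}\big(\beta_i^2+\omega^2\big)^{-a_i/4},\qquad\alpha_i,\beta_i>0.$$

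Condition (B) holds with $\Gamma_{ij}=\Sigma_{ij}\pi^{-(a_i+a_j)/2}$. The case $p=1$, $\Sigma=1$, $a_1=2$ is a Whittle field in space with exponential correlation in time. It gives

$$\mathbb Ev_n(x,t)\sim\frac{(\log n)^2}{4\,n\,g(t)}.$$

**The Ornstein–Uhlenbeck sheet.** For the kernel $e^{-|t_1-t_1'|-|t_2-t_2'|}$, we have $a_1=2$ and $\Gamma=4/\pi^4$. With uniform sites in the unit square, the mean squared error at every interior point is asymptotic to $(\log n)^2/(\pi^2n)$.

**Unbalanced smoothness.** On $\mathbb S^d\times\mathbb T^k$, take $p=1$ and eigenvalues comparable to $y_1^{-a}y_2^{-b}$, with $1<a<b$. Either factor may be the first. Counting gives $\lambda_j\asymp j^{-a}$, so (D) holds and $\kappa_n\asymp n^{-a}$. Hence $\rho_n\succeq c\Pi/n$, where $\Pi$ projects onto the harmonics of the first factor with $y_1\le n$.

The function $\Pi(x,\cdot)^2$ is a polynomial of twice the degree, so it lies in an invariant space of dimension $O(n)$. Evaluating it at $x$ gives $\Pi(x,x)^4\le Cn\|\Pi\|_4^4$. Since $\Pi(x,x)\asymp n$, Lemma A.1 yields $\mathcal E_n\ge c$, and the error is not asymptotically deterministic. The same proof applies to Matérn spectra on a single sphere or torus.

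**The circle.** With eigenvalues $(1+4\pi^2j^2)^{-1}$, $j\in\mathbb Z$, the process is Markov. A gap of length $l$ contributes $l^2/6+O(l^4)$ to the integrated error, and the expected sum of squared gaps is $2/(n+1)$. Thus $V_n\sim1/(3n)$, whereas (1) predicts $1/(4n)$.

## 5 Conclusions

Under the doubling condition, one fourth moment decides whether the cokriging error at random sites is asymptotically deterministic. Balanced smoothness on a product space meets the criterion. The diagonal entries of the kernel then fix the rates, and the cross-covariances act through Equation (7).

The results have limits. Our bound on $\mathcal E_n$ decays only logarithmically, so the asymptotic constants may be approached slowly. When $\mathcal E_n$ does not vanish, we determine the order of $V_n$ but not its constant, and we do not exclude that its mean value agrees with (1) in special cases. Spectra decaying faster than every power are not covered by Theorem 3.3.

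## A Appendix

### A.1 Technical Lemmas

**Lemma A.1.** *If $H\preceq H'$ are kernels, then $\|H\|_4\le\|H'\|_4$.*

*Proof.* Write $H'=H+(H'-H)$ and expand $\|H'(x,z)\|_F^4$. Each term has the form $\langle H_1,H_2\rangle_F\langle H_3,H_4\rangle_F$, with kernels $H_i$ evaluated at $(x,z)$. This is the covariance of $\langle Z_1,Z_2\rangle\langle Z_3,Z_4\rangle$, for independent zero-mean fields $Z_i$ with kernels $H_i$. Its double integral is therefore nonnegative. ∎

To *normalize at $n$* means to replace $Z$ by $(n\kappa_n)^{-1/2}Z$. This preserves (D), with the same $\tau$, and gives $\kappa_n=I/n$ and $\rho_n=K:(I/n)$. We then write $\psi(U)=\Psi(U/n)$, so that $\psi(I)=I$.

**Lemma A.2.** *Under (D), Equation (4) has a unique positive definite solution. For $\kappa\succ0$, the inequality $\Psi(\kappa)\succeq n\kappa$ implies $\kappa\preceq\kappa_n$, and likewise with both inequalities reversed. Moreover, $\kappa_{n+1}\preceq\kappa_n$ and $\kappa_{2n}\succeq\tau\kappa_n$. After normalization at $n$,*

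$$\psi(\theta I)\preceq\big(\theta-\tau(\theta-1)\big)I\quad(\theta\ge1),\qquad\psi(\theta I)\succeq\theta\big(1+\tau(1-\theta)\big)I\quad(0<\theta\le1).\tag{8}$$

*Proof.* We have $\Psi(I)\succeq K(x,x)/(1+\|K\|)\succ0$. By (D), $\Psi(\tau^jI)\succeq n\tau^jI$ for large $j$. Starting from $\tau^jI$, the iterates of the continuous increasing map $\Psi/n$ increase and are bounded by $K(x,x)/n$. Their limit solves (4). Normalize with this solution.

Functional calculus gives

$$\frac{\psi(\theta I)}\theta-I=(1-\theta)J(\theta),\qquad J(\theta)=\operatorname{D}\big(K(nK+\theta)^{-1}(nK+1)^{-1}\big).$$

Condition (D) implies $J(\tau)\succeq I$. Since $(s+\tau)/(s+\theta)\ge\min(1,\tau/\theta)$ for $s\ge0$, we get $J(\theta)\succeq\min(1,\tau/\theta)I$. This proves (8).

If $\psi(U)\succeq U$, apply (8) at the largest eigenvalue of $U$ to obtain $U\preceq I$. If $\psi(U)\preceq U$, use the smallest eigenvalue to obtain $U\succeq I$. This proves comparison and uniqueness. The remaining claims follow from $\Psi(\kappa_n)\preceq(n+1)\kappa_n$ and $\Psi(\tau\kappa_n)\succeq2n\tau\kappa_n$. ∎

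**Lemma A.3.** *Assume (D), normalize at $n$, and put $H=K:(L/n)$ with $L\ge1$. For all $\eta>0$ and integers $j\ge1$,*

$$\mathbb E\operatorname{Tr}\big(S_n[H,\eta I]-S_n[H,0]\big)\le pL\big(2^{2-j}+2\eta\tau^{-j}\big).$$

*Proof.* Let $\gamma_1,\dots,\gamma_{np}$ be the eigenvalues of the Gram matrix of $H$ at the sites. The Gram matrix of the operator square $H^2$ is at most $\|H\|$ times that of $H$. The conditioning formula therefore bounds the trace by

$$\|H\|\sum_{\gamma_i>0}\gamma_i\Big(\frac1{\gamma_i}-\frac1{\gamma_i+\eta}\Big)\le\frac Ln\sum_i\frac\eta{\gamma_i+\eta}.\tag{9}$$

Put $T=K:(\tau^j/n)\preceq H$. By (D), $\Delta=T(x,x)\succeq2^j\tau^jI$. The kernel $\widetilde T=\Delta^{-1/2}T\Delta^{-1/2}$ has diagonal $I$ and norm at most $2^{-j}/n$. The expected squared Frobenius distance of its Gram matrix from the identity is at most $n^2\|\widetilde T\|_2^2\le np2^{-j}$.

That Gram matrix thus has, on average, at most $4np2^{-j}$ eigenvalues below $1/2$. By the min-max principle, the same bound holds for the number of $\gamma_i$ below $\tau^j/2$. Split the last sum in (9) at this level. ∎

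We now use the notation of Section 3.4. A *step weight* is a function $\phi$ of the frequency that equals a constant $\phi_\infty>0$ where $\min_iy_i$ exceeds some threshold, and another positive constant elsewhere. Let $K_\phi$ be the kernel on $\mathbb S^d\times\mathbb T^k$ obtained from (6) by taking $\Phi=\phi B(y)$ and replacing $\int d\omega/(2\pi)^k$ by the sum over $2\pi\mathbb Z^k$. Its spectral blocks are the matrices $\phi B(y)$.

**Lemma A.4.** *Equation (7) has a unique positive definite solution. For $r\ge2$, the kernel $K_\phi$ satisfies (D). With $Y_n=(r-1)!\,n/(\log n)^{r-1}$, it also satisfies*

$$Y_n^{A/2}\kappa_nY_n^{A/2}\to\phi_\infty Q,\qquad\mathcal E_n=O\big((\log n)^{-2(r-1)}\big).$$

*Proof.* *The limit equation.* Put $a=\min_ia_i>1$ and $\Psi_\infty(U)=\int_0^\infty B(s):U\,ds$. The matrix

$$\Psi_\infty(\theta I)/\theta=\int_0^\infty B(s)(B(s)+\theta)^{-1}ds$$

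tends to zero as $\theta\to\infty$, and its least eigenvalue diverges as $\theta\to0$. Monotone iteration therefore gives a solution $Q$.

For $\theta>1$ we have the strict inequality $\Psi_\infty(\theta U)\prec\theta\Psi_\infty(U)$. If $Q'$ is another solution, the least $\theta$ with $Q'\preceq\theta Q$ consequently cannot exceed one. By symmetry, $Q'=Q$. Multiplying $\Gamma$ by a constant multiplies $Q$ by the same constant, so we may assume $\phi_\infty=1$.

*Counting.* In each factor, the number of eigenfunctions with label at most $s$ is asymptotic to $s$. Induction on $r$ and partial summation give

$$N(s):=\#\{y\le s\}\sim\frac{s(\log s)^{r-1}}{(r-1)!},$$

with multiplicities. Those with $\min_iy_i$ below a fixed threshold number $O(s(\log s)^{r-2})$. The increasingly ordered labels thus satisfy $y_{(2j)}\le Cy_{(j)}$. As $\phi B(y)\asymp y^{-A}$, Condition (5) holds.

*The fixed point.* We have $N(sY_n)/n\to s$ for $s>0$, and $N(sY_n)/n\le Cs(1+\log s)^{r-1}$ for $s\ge1$. Also $\|B(s):U\|\le C\min(1,s^{-a})$ for fixed $U\succ0$. Summing over eigenfunctions, we obtain

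$$\frac1nY_n^{A/2}\,\Psi\big(Y_n^{-A/2}UY_n^{-A/2}\big)\,Y_n^{A/2}=\frac1n\sum\big(\phi B(y/Y_n)\big):U\longrightarrow\Psi_\infty(U).$$

Take $U=\theta Q$. The limit is strictly smaller than $U$ if $\theta>1$, and strictly larger if $\theta<1$. The comparison in Lemma A.2 proves the first assertion.

*The fourth moment.* We use a dyadic argument familiar from hyperbolic cross approximation (Dũng et al., 2018). In one factor, let $\pi_j$ be the kernel of the projection onto labels in $[2^j,2^{j+1})$. By invariance, $\sup|\pi_j|$ and $\|\pi_j\|_2^2$ both equal its rank, which is $O(2^j)$. For $j_1\le j_2\le j_3\le j_4$, it follows that

$$\iint|\pi_{j_1}\pi_{j_2}\pi_{j_3}\pi_{j_4}|\le C2^{j_1+j_2+(j_3+j_4)/2}\le C2^{\frac34(j_1+j_2+j_3+j_4)}\,2^{-(j_4-j_1)/4}.$$

Let $\Pi_J$ be the sum of the $r$-fold tensor products of these projections whose indices add up to $J$. Expand $\|\Pi_J\|_4^4$ and apply the last bound in each factor. Once one of the four multi-indices is fixed, the geometric factors have a bounded sum over the other three. Hence

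$$\|\Pi_J\|_4^4\le C2^{3J}(1+J)^{r-1}.$$

Since $\kappa_n\asymp Y_n^{-A}$, each spectral block of $\rho_n$ is at most $Cn^{-1}\min\{1,(Y_n/y)^a\}I$. Lemma A.1 and the triangle inequality give

$$\|\rho_n\|_4\le\frac Cn\sum_{J\ge0}\min\{1,(2^{-J}Y_n)^a\}\,\|\Pi_J\|_4\le\frac Cn\,Y_n^{3/4}(\log n)^{(r-1)/4}.$$

This is the stated bound on $\mathcal E_n$. ∎

**Lemma A.5.** *Assume (B). Let $\chi:\mathbb R^k\to[0,1]$ be smooth and supported in the interior of a unit cube, which we identify with $\mathbb T^k$. For every $\varepsilon>0$ there is a step weight $\phi$ with $\phi_\infty=(1+\varepsilon)^3$ such that*

$$\chi K\chi\preceq K_\phi\ \text{ on }\mathbb S^d\times\mathbb T^k,\qquad\chi K_{1/\phi}\chi\preceq K\ \text{ on }\mathbb S^d\times\mathbb R^k.$$

*Proof.* By (B), there is a step weight $w$ with $w_\infty=1+\varepsilon$ and $w^{-1}B(y)\preceq\Phi\preceq wB(y)$. Multiplication by $\chi$ preserves each spherical harmonic, so we fix one, of degree $\ell$. All bounds below are uniform in $\ell$.

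Let $T:\ell^2(2\pi\mathbb Z^k)\to L^2(d\omega/(2\pi)^k)$ have kernel $\hat\chi(\omega-\omega')$. It represents multiplication of a periodic function by $\chi$, so $\|T\|\le1$. Put $E=\Gamma^{1/2}y^{-A/2}$, so that $E^\top E=B(y)$.

Write the quadratic forms of the kernels through the Fourier transforms of finitely supported vector measures. Multiplication by $\chi$ acts on these transforms by $T$ in the first inequality and by $T^*$ in the second. The two inequalities therefore follow, respectively, from

$$\|w^{1/2}ETE^{-1}\phi^{-1/2}\|\le1,\qquad\|w^{1/2}E^{-\top}TE^\top\phi^{-1/2}\|\le1,\tag{10}$$

where we took an adjoint in the second.

Set $T'=w^{1/2}ETE^{-1}$. If $y,y'$ are the labels at $\omega,\omega'$, then

$$E(\omega)E(\omega')^{-1}=\Gamma^{1/2}(y'/y)^{A/2}\Gamma^{-1/2}.$$

Thus the kernel of $T'-(1+\varepsilon)^{1/2}T$ is $\hat\chi(\omega-\omega')$ times a matrix bounded by a polynomial in $\|\omega-\omega'\|$. That matrix tends to zero as $\min_iy_i'\to\infty$, uniformly for bounded $\omega-\omega'$.

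Since $\hat\chi$ decays rapidly, Schur's test shows that $T'$ is bounded. It also shows that $T'$ has norm at most $1+\varepsilon$ on inputs supported where $\min_iy_i'$ exceeds a large threshold. Split an input $h=h_1+h_0$, with $h_1$ supported in that region and $h_0$ outside it. Then

$$\|T'h\|^2\le(1+\varepsilon)\|T'h_1\|^2+(1+\varepsilon^{-1})\|T'h_0\|^2\le(1+\varepsilon)^3\|h_1\|^2+C\|h_0\|^2.$$

This gives a step weight for the first inequality in (10). The same argument applies with $E^{-\top}$ in place of $E$. Take the larger threshold and a sufficiently large constant $C$. ∎

### A.2 Proofs of the main statements

*Proof of Proposition 3.1.* Omit the brackets $[H,\Lambda]$ and write $\bar S_i=\mathbb ES_i$. Conditioning on the observation at $X=X_{i+1}$ gives

$$\langle f,S_{i+1}f\rangle=\min_{b\in\mathbb R^p}\big\{\langle f,S_if\rangle-2b^\top(S_if)(X)+b^\top(v_i(X)+\Lambda)b\big\}.$$

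Choose $b=U_i(X)^{-1}(\bar S_if)(X)$ and average. Since $X$ is independent of $S_i$,

$$\bar S_{i+1}\preceq\bar S_i-\bar S_iU_i^{-1}\bar S_i\preceq\bar S_i:U_i.$$

Monotonicity and associativity of the parallel sum complete the induction. ∎

*Proof of Proposition 3.2.* Omit the brackets $[H,\Lambda]$. Put $u(x)=e^\top(v_n(x)-\mathbb Ev_n(x))e$ and $\sigma^2=\mathbb E\|u\|^2$. By invariance, $\sigma^2$ is the variance to be bounded. Let $W$ be the scalar kernel $(e^\top H(x,z)e)^2$.

The operator $F=H-S_n$ satisfies $0\preceq F\preceq H$ and has rank at most $np$. By the factorization lemma of Douglas (1966), $F=H^{1/2}PH^{1/2}$, where $0\preceq P\preceq I$ and $P$ has the same rank as $F$. The squared Hilbert–Schmidt norm of $H^{1/2}(u\,ee^\top)H^{1/2}$ is $\langle u,Wu\rangle$. Therefore

$$\Big|\int u(x)\,e^\top F(x,x)e\,\mu(dx)\Big|\le\sqrt{np}\,\langle u,Wu\rangle^{1/2}.$$

Since $\mathbb Eu(x)=0$, the integral has expectation $-\sigma^2$. The Cauchy–Schwarz inequality gives

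$$\sigma^4\le np\,\mathbb E\langle u,Wu\rangle\le np\,\sigma\,\big(\mathbb E\|Wu\|^2\big)^{1/2}.\tag{11}$$

Let $\Delta_i(x)\ge0$ be the increase of $e^\top v_n(x)e$ when site $i$ is deleted. The corresponding increase of $S_n$ has rank at most $p$ and norm at most $\|H\|$, so $\int\Delta_i\,d\mu\le p\|H\|$. By invariance, $\|W(\cdot,z)\|_{L^2}\le\|H\|_4^2$ for every $z$. Hence $\|W\Delta_i\|\le p\|H\|\|H\|_4^2$.

The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its mean squared distances from any functions that omit one variable each (Boucheron et al., 2013, Theorem 3.1). Applied to the coordinates of $Wu$ in an orthonormal basis, it gives

$$\mathbb E\|Wu\|^2\le\sum_i\mathbb E\|W\Delta_i\|^2\le np^2\|H\|^2\|H\|_4^4.$$

Insert this into the square of (11). ∎

*Proof of Theorem 3.3.*

**Step 1: part (i).** Take $C=\tau^{-j}$, with $j$ so large that $V_1\preceq C\kappa_1$ and $2^{j+1}\tau\ge1$. Suppose that $V_m\preceq Cm\kappa_m$. Apply Proposition 3.1 with $U_i=K(x,x)$ for $i<m$ and $U_i=Cm\kappa_m$ for $m\le i<2m$. Together with Lemma A.2 and (D), it gives

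$$V_{2m}\preceq\Psi(C\kappa_m)\preceq\Psi(\tau^{-j-1}\kappa_{2m})\preceq(2\tau)^{-j-1}\,2m\kappa_{2m}\preceq C\,2m\kappa_{2m}.$$

The upper bound follows for powers of two, and then for all $n$ by monotonicity and Lemma A.2.

For the lower bound, normalize at $N$. For any $m$ sites, put $F=\rho_N-S_m[\rho_N,0]$. Since $\rho_N\preceq K$ and $\|\rho_N\|\le1/N$,

$$S_m\succeq\rho_N-F\succeq0,\qquad\|F\|\le1/N,\qquad\operatorname{Tr}F\le mp/N.\tag{12}$$

For $m=n$ and $N=2pn$, this gives $\int v_n\,d\mu\succeq I/2$. In the original coordinates, $\int v_n\,d\mu\succeq pn\kappa_{2pn}\succeq cn\kappa_n$.

**Step 2: moments.** Normalize at $N$ and fix $\alpha\in(0,1]$. For $m\ge\alpha N$, choose four disjoint groups of $\lfloor\alpha N/4\rfloor$ sites. The variable $\operatorname{tr}v_m(x)$ is bounded by the minimum of the four independent variables computed from these groups. By Step 1 and Lemma A.2, each has mean at most $C_\alpha$. Thus $\mathbb P(\operatorname{tr}v_m(x)>s)\le(C_\alpha/s)^4$, and for large $N$,

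$$\mathbb E\big(\operatorname{tr}v_m(x)\big)^3\le C_\alpha'\qquad(m\ge\alpha N).\tag{13}$$

**Step 3: a regularized equation.** Assume (a) and normalize at $n$. Fix $L\ge1$ and $\eta>0$, and put $H=K:(L/n)$. Then $H\preceq L\rho_n$, so

$$\|H\|\le L/n,\qquad\operatorname{Tr}H\le pL,\qquad\|H\|_4^4\le L^4\mathcal E_n/n.$$

Let $n/2\le m\le n$. Write $T_m=S_m[H,\eta I]$, $w(x)=T_m(x,x)+\eta I$ and $U=\mathbb Ew(x)$. Proposition 3.2 gives $\mathbb E\|w(x)-U\|^2\to0$.

We now use the leave-one-out identity familiar from random matrix theory. With $m+1$ sites, the cokriging weight of the last observation at $x$ is $T_m(x,X_{m+1})w(X_{m+1})^{-1}$. The kernel $(H-T_{m+1})(x,z)$ is the sum, over the sites, of the weight at $x$ times $H(X_i,z)$. Exchangeability therefore yields

$$H=\mathbb ET_{m+1}+(m+1)\,\mathbb E[T_mw^{-1}]\,H.$$

Put $R=H:(U/(m+1))$, so that $H\big(I-(m+1)U^{-1}R\big)=R$. Multiplying the identity on the right by $I-(m+1)U^{-1}R$ gives

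$$R-\mathbb ET_{m+1}=(m+1)\Big\{\mathbb E\big[T_m(w^{-1}-U^{-1})\big]+\mathbb E[T_m-T_{m+1}]\,U^{-1}\Big\}R.$$

Both $\|T_m\|_2^2$ and $\|R\|_2^2$ are at most $pL^2/n$. Since $R$ is invariant,

$$\|(w^{-1}-U^{-1})R\|_2^2\le\eta^{-4}\|R\|_2^2\int\|w-U\|^2d\mu.$$

The first term on the right of the identity thus has trace norm $o(1)$. The second has trace norm $O(1/n)$, because $\operatorname{Tr}(T_m-T_{m+1})\le pL/n$ and $\|R\|\le L/n$. Applying $\operatorname D$, we obtain

$$U=\eta I+\psi\Big((LI):\tfrac n{m+1}U\Big)+o(1).\tag{14}$$

Suppose that $m\ge(1-\alpha)n$, with $0<\alpha<\min(\tau,1/2)$, and let $\theta$ be the largest eigenvalue of $U$. If $\theta\ge1$, then (8) and (14) give $(1-\alpha)\theta\le\eta+\theta-\tau(\theta-1)+o(1)$. Hence

$$\limsup\lambda_{\max}(U)\le\frac{\tau+\eta}{\tau-\alpha}.\tag{15}$$

Next take $m=n$. For large $n$, the term $\eta I$ absorbs the errors in (14), so $U\succeq\psi((LI):U)$. If $\theta=\lambda_{\min}(U)\le1$, then (8) gives $\theta\ge\frac L{L+1}\theta(1+\tau(1-\theta))$. Since $\theta>0$,

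$$\lambda_{\min}(U)\ge1-\frac1{L\tau}.\tag{16}$$

**Step 4: (a) implies (c).** Combine (16) with Lemma A.3. Let $n\to\infty$, then $\eta\to0$, then $j\to\infty$. This gives

$$\liminf\lambda_{\min}\big(\mathbb Ev_n[H,0](x)\big)\ge1-\frac1{L\tau}.\tag{17}$$

As $H\preceq K$ and $L$ is arbitrary, $\liminf\lambda_{\min}(V_n)\ge1$.

For the upper bound, let $m=\lceil(1-\alpha)n\rceil$ and $q(x)=\operatorname{tr}v_m(x)$. Condition on the first $m$ sites. Apply Proposition 3.1 to the kernel $S_m$ and the remaining sites, with $U_i=\big(L(n-m)/n+q\big)I$. Setting $P=(S_m+L/n)^{-1}S_m$ and using (2), we get

$$\mathbb E[S_n\mid X_1,\dots,X_m]\preceq S_m:\Big(\frac Ln+\frac q{n-m}\Big)\preceq S_m:\frac Ln+\frac{PqP}{n-m}.$$

By (3), the first term on the right is $S_m[H,0]\preceq T_m$. Since $P^2\preceq(n/L)S_m$, we have $\operatorname{Tr}(PqP)\le(n/L)\int q^2d\mu$. Equations (13) and (15) now give

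$$\limsup\operatorname{tr}V_n\le p\,\frac{\tau+\eta}{\tau-\alpha}+\frac C{\alpha L},$$

where $C$ is independent of $\alpha$, $\eta$ and $L$. Let $\eta\to0$ and $L\to\infty$, and then $\alpha\to0$. It follows that $\limsup\operatorname{tr}V_n\le p$, so $V_n\to I$.

By (17), the positive matrix $v_n(x)-v_n[H,0](x)$ has expected trace at most $p/(L\tau)+o(1)$. By Proposition 3.2, the fluctuations of $v_n[H,0](x)$ vanish. Letting $L\to\infty$ gives $\mathbb E\|v_n(x)-V_n\|\to0$. The bound (13) upgrades this to mean square convergence and proves (c).

That (c) implies (b) is immediate, because the eigenvalues of $V_n^{-1}v_n(x)$ are unchanged by normalization.

**Step 5: (b) implies (a).** Suppose that $\mathcal E_N\ge\varepsilon^4>0$ for infinitely many $N$, and normalize at these $N$. Fix $\alpha\in(0,1)$ with $(\alpha p)^{3/4}\le\varepsilon/2$. For $\alpha N/2\le m\le\alpha N$, we have $V_m\preceq C_\alpha I$. By telescoping, some $m$ in this range satisfies $\operatorname{tr}(V_m-V_{m+1})=O(1/N)$.

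Let $F$ be as in (12). The invariant kernel $\mathbb EF$ is bounded pointwise by $\alpha p$ in Frobenius norm, and $\|\mathbb EF\|_2^2\le\alpha p/N$. Hence $\|\mathbb EF\|_4^4\le(\alpha p)^3/N$. By Lemma A.1,

$$\|\mathbb ES_m\|_4\ge\|\rho_N\|_4-\|\mathbb EF\|_4\ge\tfrac\varepsilon2N^{-1/4}.$$

Let $\gamma(z)$ be the expected decrease of $\operatorname{tr}v_m(x)$ caused by an extra site at $z$. For a coordinate vector $e$ and any $b\in\mathbb R^p$, the decrease of $e^\top v_m(x)e$ is at least $2b^\top S_m(z,x)e-b^\top v_m(z)b$. Take $b=\mathbb ES_m(z,x)e/C_\alpha$, average, and sum over $e$. This gives $\gamma(z)\ge\|\mathbb ES_m(z,x)\|_F^2/C_\alpha$. Consequently,

$$\int\gamma^2d\mu\ge\frac cN,\qquad\int\gamma\,d\mu=\operatorname{tr}(V_m-V_{m+1})=O(1/N).$$

The centered conditional expectations of $\operatorname{tr}v_{m+1}(x)$ given the individual sites are orthogonal. By Bessel's inequality and exchangeability,

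$$\operatorname{Var}\big(\operatorname{tr}v_{m+1}(x)\big)\ge(m+1)\operatorname{Var}\gamma(X_1)\ge c'>0$$

for large $N$. However, (b), the bound $V_{m+1}\preceq C_\alpha I$ and (13) force this variance to tend to zero. This contradiction proves (a). ∎

*Proof of Corollary 3.4.* For small $|\beta|$, the kernel $K^\beta=K+\beta K_f$ is comparable to $K$, and so are the associated functions $\Psi$. Iterating (D) shows that $K^\beta$ satisfies (D). By Lemma A.2, its fixed point $\kappa_n^\beta$ is comparable to $\kappa_n$. By Lemma A.1, its fourth moment also tends to zero. Thus its learning curve is asymptotic to $n\kappa_n^\beta$.

Write $\mathcal R_n=\mathbb E\|f-\hat f_n\|^2$. This quantity is the same for all translates of $f$ under $G$. It therefore equals the mean error of the kriging weights of $K$ on a field with covariance $K_f$. The error of fixed weights is linear in the covariance, and they cannot improve on the optimal weights for $K^\beta$. Hence

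$$(1+o(1))\,n\kappa_n^\beta\le(1+o(1))\,n\kappa_n+\beta\mathcal R_n.\tag{18}$$

The ratio $\theta=\kappa_n^\beta/\kappa_n$ solves $\Theta(\beta,\theta)=1$, where

$$\Theta(\beta,\theta)=n^{-1}\operatorname{Tr}\big(K^\beta(K^\beta+\theta\kappa_n)^{-1}\big).$$

Near $(0,1)$, the first and second derivatives of $\Theta$ are bounded uniformly in $n$. Indeed, since $K_f\preceq CK$, each is $n^{-1}$ times a sum of traces of products of uniformly bounded operators, one of which has trace norm $O(n)$. At $(0,1)$,

$$\partial_\beta\Theta=n^{-1}\kappa_n\|(K+\kappa_n)^{-1}f\|^2,\qquad-\partial_\theta\Theta=1-n^{-1}\operatorname{Tr}\big(K^2(K+\kappa_n)^{-2}\big).$$

The second quantity is $J(1)\ge\tau$ from the proof of Lemma A.2. Let $\delta_n$ be the ratio of the first to the second. The implicit function theorem gives $\kappa_n^\beta/\kappa_n=1+\beta\delta_n+O(\beta^2)$, uniformly in $n$.

Use (18) for both signs of $\beta$, let $n\to\infty$, and then let $\beta\to0$. We obtain $\mathcal R_n/(n\kappa_n)-\delta_n\to0$. ∎

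*Proof of Theorem 3.5.* Fix $\varepsilon\in(0,1/4)$. Choose a ball $O$ centered at $t$, of radius less than $1/2$, on which $|g/g(t)-1|\le\varepsilon$. Put $\mathcal O=\mathbb S^d\times O$. Take $\chi$ as in Lemma A.5, supported in $O$ and with $\chi(t)=1$, and let $\phi$ be the resulting weight.

Let $\mathcal X$ be the set of sites. Let $\mathcal X^\pm$ be uniform samples of sizes $\lfloor(1\pm2\varepsilon)n_t\rfloor$ on $\mathbb S^d\times\mathbb T^k$. They can be coupled so that

$$\mathcal X^-\cap\mathcal O\subset\mathcal X\cap\mathcal O\subset\mathcal X^+\cap\mathcal O\tag{19}$$

outside an event of probability $O(e^{-cn})$. Indeed, apart from an event of exponentially small probability, each sample lies between Poisson processes of slightly smaller and slightly larger intensity. Poisson processes with ordered intensities on $\mathcal O$ can be nested there.

Write $v(H\mid\mathcal Y)$ for the conditional covariance at $(x,t)$ under the kernel $H$, given exact observations on $\mathcal Y$. An observation of $\chi Z$ carries no information outside $\mathcal O$, and $\chi(t)=1$. On the event (19), Lemma A.5 therefore gives

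$$v(K_{1/\phi}\mid\mathcal X^+)\preceq v(\chi K_{1/\phi}\chi\mid\mathcal X)\preceq v(K\mid\mathcal X)\preceq v(\chi K\chi\mid\mathcal X^-)\preceq v(K_\phi\mid\mathcal X^-).$$

Apply the normalization in the statement. By Lemma A.4 and Theorem 3.3, the two outer matrices converge in mean square to

$$(1+\varepsilon)^{\mp3}\,b_\pm\,b_\pm^{-A/2}\,Q\,b_\pm^{-A/2},\qquad b_\pm=1\pm2\varepsilon.$$

The exceptional event is negligible, because conditional covariances are bounded by prior covariances and the normalization grows polynomially. Both limits tend to $Q$ as $\varepsilon\to0$. ∎

*Proof of Corollary 3.6.* The scalar density $\Phi_{ii}$ satisfies (B). For $q>0$,

$$\frac1q\int_0^\infty(\Gamma_{ii}s^{-a_i}):q\,ds=\Big(\frac{\Gamma_{ii}}q\Big)^{1/a_i}\frac{\pi/a_i}{\sin(\pi/a_i)}.\tag{20}$$

Setting this equal to one identifies the single-output constant.

Let $e_i$ be the $i$th coordinate vector. Restricting the minimum in (2) to multiples of $e_i$ gives

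$$(B(s):Q)_{ii}\le B_{ii}(s):Q_{ii}.$$

Equality requires the unrestricted minimizer to be a multiple of $e_i$, which forces $B(s)e_i$ to be parallel to $Qe_i$. Integrating and using (7) and (20) proves the stated inequality. If equality holds, the ratios $B_{ji}(s)/B_{ii}(s)=s^{(a_i-a_j)/2}\Gamma_{ji}/\Gamma_{ii}$ are constant in $s$. Hence $\Gamma_{ij}=0$ whenever $a_j\ne a_i$.

Conversely, assume this condition. The matrix $P=I-\sum_{j\ne i}(\Gamma_{ji}/\Gamma_{ii})e_je_i^\top$ commutes with $A$, and $P\Gamma P^\top$ has no off-diagonal entries in row or column $i$. The matrix $PQP^\top$ solves (7) with $P\Gamma P^\top$ in place of $\Gamma$. By uniqueness it has the same block structure, so its $(i,i)$ entry is the single-output constant. This entry is $Q_{ii}$, because $P^\top e_i=e_i$. ∎
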